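# The Worst Case of the Nonnegative Inverse Eigenvalue Problem: Time $2^{n^{2-o(1)}}$ under ETH, and $\Theta(n^2)$ Nonzero Entries

Claude

*Autonomous unpublished manuscript*

**Abstract** Riemannian algorithms for the nonnegative inverse eigenvalue problem (NIEP) use on the order of $n^2$ unknowns to match $n$ eigenvalues. We show that this disproportion is essentially unavoidable in the worst case. Assuming the exponential time hypothesis (ETH), deciding the realizability of $n$ complex numbers with rational real and imaginary parts takes time $2^{\Omega(n^2/\log^6 n)}$, whereas $2^{O(n^2\log n)}$ times a polynomial in the input length suffices. The same conditional lower bound holds for computing a realization to a prescribed accuracy when a positive one is known to exist. Under ETH it follows that every efficiently computable exact reformulation by polynomial constraints needs $n^{2-o(1)}$ real unknowns. Without any hypothesis, we prove that for all large $n$ there is an open set of realizable spectra whose nonnegative realizations all have $\Omega(n^2)$ nonzero entries. Hence Laffey's sparsity bound has the optimal order.

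**Keywords** Inverse eigenvalue problem · Nonnegative matrix · Dimension reduction · Exponential time hypothesis · Sparse realization

**Mathematics Subject Classification** Primary, 15A29, 68Q17 · Secondary, 15B48, 65F18

## 1 Introduction

A list $\Lambda$ of $n$ complex numbers is *realizable* if it is the spectrum $\sigma(A)$ of some $A\in\mathbb R^{n\times n}_+$; see [8] for a survey. The decision form of the NIEP asks whether a given list is realizable. The numerical literature studies the constructive form:
$$\text{given a realizable list }\Lambda,\ \text{compute } A\in\mathbb R^{n\times n}_+\text{ with }\sigma(A)=\Lambda. \tag{1.1}$$

Zhao *et al.* [19] treated (1.1) through the equation $W\odot W=U(\Lambda_0+V)U^T$. Here $\odot$ is the entrywise product, $\Lambda_0$ is block diagonal with spectrum $\Lambda$, $U$ is orthogonal and $V$ is strictly upper triangular. Kum *et al.* [10] eliminated $W$ by minimizing a power of the distance from $U(\Lambda_0+V)U^T$ to $\mathbb R^{n\times n}_+$. This lowers the dimension from about $2n^2$ to about $n^2$, and they attribute the better performance of their algorithm to this saving. Since the data consist of only $n$ real numbers, one would like to know how much further the dimension can be lowered.

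The known results leave room for a reduction all the way to $O(n)$:

- Laffey [11] proved that every realizable list has a realization in which roughly half of the entries vanish. If all eigenvalues except the Perron root have nonpositive real part, then $O(n)$ nonzero entries suffice [12]. For $n=4,5$, Verbeken and Ginis [18] recently realized every realizable list with at most $3n-2$ nonzero entries.
- Borobia and Canogar [5] proved that the NIEP is NP-hard, but their instances are solved by trying at most $2^n$ partitions. Liu [14] proved that minimal positive realization is complete for the existential theory of the reals. The instances in [14] ask for a nonnegative Hessenberg matrix with unit subdiagonal and given spectrum, and they are equivalent to systems in $O(n)$ unknowns.

We show that no such reduction exists in general.

- The 3-colorability of a graph with $\nu$ vertices and maximum degree at most four can be encoded in only $O(\sqrt\nu\log^3\nu)$ eigenvalues (Theorem 2).
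- Under ETH, the logarithm of the worst-case time needed to decide the NIEP is therefore $n^2$ up to logarithmic factors, for inputs of polynomial length. The lower bound also applies to solving (1.1) to a prescribed accuracy (Theorem 3). It holds even when a positive solution exists, which is the condition used in [10] to verify Robinson's constraint qualification.
- Under ETH, no efficiently computable exact reformulation by polynomially many constraints of polynomial degree has $o(n^2/\log^7n)$ real unknowns (Corollary 1).
- Unconditionally, for all large $n$, an open set of realizable spectra needs $\Omega(n^2)$ nonzero entries (Theorem 4).

Our lists contain nonreal numbers, their members have polynomially many digits, and the accuracy in Theorem 3 is exponentially fine.

The proofs have two parts. First we show that, with a modest increase of the order, a single spectrum can prescribe the spectra of several overlapping principal submatrices (Theorem 1). Next we use this freedom to control the antidiagonal sums of an $m\times m$ block together with the products along its first $m$ antidiagonals. By the inequality of the arithmetic and geometric means, these $O(m)$ numbers pin down about $m^2/2$ entries. Each pinned entry is then made to carry a discrete choice.

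Section 2 collects preliminary facts. Section 3 treats principal submatrices, and Section 4 constructs the arrays of pinned entries. The main theorems are proved in Section 5, and Section 6 concludes.

## 2 Notation and Preliminary Results

We write $[N]=\{1,\dots,N\}$. For a matrix $A$, we denote by $A[S]$ the principal submatrix on $S$, by $\rho(A)$ the spectral radius, and by $\operatorname{nnz}(A)$ the number of nonzero entries. The $K\times K$ matrix $C_K$ has ones in the positions $(r,r+1)$ modulo $K$ and zeros elsewhere. The distance $\mathrm d$ between two lists of equal length is the least, over all pairings, of the largest distance between paired members. A *Gaussian rational* is an element of $\mathbb Q(\sqrt{-1})$.

We identify $A\ge0$ with the digraph having an arc $u\to v$ of weight $A_{uv}=A(u,v)$ whenever this entry is positive. The weight $w$ of a walk is the product of the weights of its arcs. Thus $\operatorname{tr}A^k$ is the total weight of the closed walks of length $k$, and
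$$\det(I-tA)=\sum_{\mathcal F}\ \prod_{Z\in\mathcal F}\bigl(-w(Z)t^{|Z|}\bigr), \tag{2.1}$$
where $\mathcal F$ runs over the families of vertex-disjoint cycles.

**Convention on errors.** Each argument has a *size parameter* $L$ and a *small parameter* $\theta$, and its matrices have order at most $\operatorname{poly}(L)$. The symbol $O^*(x)$ denotes a quantity of norm at most $2^{\operatorname{poly}(L)}x$. Polynomials are measured by their coefficients. A quantity is *negligible* if it is $O^*(\theta^{1/\operatorname{poly}(L)})$, and $x\approx y$ means that $x$ and $y$ are at negligible distance. The polynomials in these bounds do not depend on the instance.

We always take $\theta=2^{-P(L)}$ with a sufficiently large fixed polynomial $P$. This makes the negligible quantities in a proof smaller than any bound $2^{-\operatorname{poly}(L)}$ fixed in advance.

For lists of length $n$ with members $O^*(1)$, the relation $\approx$ holds for the lists if and only if it holds for their elementary symmetric functions, or for their first $n$ power sums. This follows from Ostrowski's bound for polynomial roots [4, Chapter VIII] and Newton's identities. Also, Lagrange interpolation amplifies errors by $O^*(1)$ if it uses polynomially many nodes whose moduli and inverse mutual distances are $O^*(1)$.

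**Lemma 1** *Let $B\ge0$. After deleting the arcs that lie on no cycle and applying a positive diagonal similarity, one has $\|B\|_2=\rho(B)$.*

*Proof* After the deletion, $B$ is a direct sum of irreducible blocks and zeros. Scale each irreducible block so that its left and right Perron vectors are the same vector $x>0$. For this block $B^TBx=\rho(B)^2x$, and so $\|B\|_2=\rho(B)$. □

We call this operation *normalization*. It preserves the spectrum and creates no arcs.

**Lemma 2** *Let $B\ge0$ be normalized, and let $\mathrm d(\sigma(B),\sigma(I_r\otimes C_K))\le\xi$ with $\xi$ negligible. Then, after renumbering the indices, $B=I_r\otimes C_K+O^*(\xi)$.*

*Proof* Put $n=rK$. The singular values of $B$ are at most $1+\xi$ and their product is at least $(1-\xi)^n$. Hence $B^TB$ and $BB^T$ are $I+O^*(\xi)$. Row $i$ has an entry $B_{ij}\ge1/(2\sqrt n)$. Its other entries are $O^*(\xi)$, because $B_{ij}B_{il}\le(B^TB)_{jl}$. Therefore $B=\Pi+O^*(\xi)$ for a permutation matrix $\Pi$.

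The characteristic polynomial of $\Pi$ has integer coefficients, so it equals $(x^K-1)^r$. Thus $\Pi$ has $r$ cycles, with lengths dividing $K$ and summing to $rK$. All these lengths equal $K$. □

The next lemma is a quantitative form of classical first-order perturbation theory [9]. A *cluster* of a diagonal matrix $D$ is a nonempty set $S_d=\{u:D_{uu}=d\}$.

**Lemma 3** *Let $D,E=O^*(1)$ have order at most $n$. Suppose that $D$ is diagonal and that $|d-d'|^{-1}=O^*(1)$ for its distinct diagonal values. For negligible $\xi>0$,*
$$\mathrm d\Bigl(\sigma(D+\xi E),\ \bigcup_d\bigl(d+\xi\,\sigma(E[S_d])\bigr)\Bigr)=O^*(\xi^{1+1/n}).$$

*Proof* Put $X_{uv}=E_{uv}/(D_{vv}-D_{uu})$ for $u,v$ in different clusters, and $X_{uv}=0$ otherwise. Then
$$(I+\xi X)^{-1}(D+\xi E)(I+\xi X)=F+O^*(\xi^2),\qquad F=\bigoplus_d\bigl(dI+\xi E[S_d]\bigr).$$
Let $0<r\le1$. By the Schur forms of the blocks, the resolvent of $F$ is $O^*(\xi^{-1}r^{-n})$ outside the discs of radius $\xi r$ about its eigenvalues. For a suitable $r=O^*(\xi^{1/n})$, no eigenvalue can therefore leave the union of these discs while the error term is switched on continuously. Each component of the union keeps its number of eigenvalues and has diameter at most $2n\xi r$. □

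**Lemma 4** *Let $x_1,\dots,x_l\ge0$ satisfy $\sum x_i\le l+\xi$ and $\prod x_i\ge1-\xi$, where $0\le\xi\le1/100$. Then $|x_i-1|\le4\sqrt\xi$ for each $i$.*

*Proof* Since $\ln x\le2(\sqrt x-1)$, we have $\sum(\sqrt{x_i}-1)^2\le\sum(x_i-1-\ln x_i)\le3\xi$. □

ETH asserts that, for some $c>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{c\nu})$. We shall use three known results.

**Proposition 1**

(i) *Under ETH there is $c_0>0$ such that 3-colorability of graphs with $\nu$ vertices and maximum degree at most four cannot be decided in time $O(2^{c_0\nu})$* ([7]; see also [6]).

(ii) *Every permutation of $\{0,1\}^d$ is a product of $2d-1$ permutations, each of which changes at most one fixed coordinate. The factors can be computed in time polynomial in $2^d$* (Beneš [2]).

(iii) *The real solvability of $s$ polynomial equations and inequalities in $k$ unknowns, of degree at most $d\ge2$ and with integer coefficients of at most $L$ bits, can be decided in time $L^{O(1)}(sd)^{O(k)}$* (Renegar [17]).

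## 3 Prescribing the Spectra of Principal Submatrices

**Definition 1** A *test system* consists of the following data:

(a) a partition of $[N]$ into $T$ nonempty *classes*;

(b) a rational matrix $\overline W\ge0$ of order $N$, the *majorant*, which has no arcs within a class and no cycles of length two;

(c) $J\ge1$ *tests* $(S_j,p_j)$, where $S_j$ is a nonempty union of classes and $p_j\in\mathbb Q[t]$ satisfies $\deg p_j\le|S_j|$, $p_j(0)=1$ and $p_j'(0)=0$.

Let $\Sigma_j$ be the list of $|S_j|$ numbers with $p_j(t)=\prod_{\mu\in\Sigma_j}(1-\mu t)$.

**Definition 2** A *solution* of a test system is a matrix $W$ with $0\le W\le\overline W$ and $\det(I-tW[S_j])=p_j$ for all $j$. A *$\delta$-solution* is a matrix $G\ge0$ of order $N$, without loops or cycles of length two, such that for each $j$:

(a) the coefficients of $\det(I-tG[S_j])-p_j$ have modulus at most $\delta$;

(b) if $1\le k\le N$ and $\sum_{\mu\in\Sigma_j}\mu^k=0$, then $G[S_j]$ has no closed walk of length $k$.

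A $\delta$-solution need not respect the majorant or its zero pattern.

**Theorem 1** *From a test system and a rational $\delta\in(0,1)$, one can compute in polynomial time a rational $\tau>0$ and a self-conjugate list $\Lambda$ of $n=2KN$ Gaussian rationals with the following properties. Here $K=O(TJ)$ is a prime depending only on $T$ and $J$.*

(i) *If the system has a solution, then $\Lambda$ is the spectrum of a positive matrix.*

(ii) *If $B\ge0$ and $\mathrm d(\sigma(B),\Lambda)\le\tau$, then the system has a $\delta$-solution $G$ with $\operatorname{nnz}(G)\le\operatorname{nnz}(B)$.*

(iii) *Every member of $\Lambda$ is within $\delta$ of a $K$th root of unity.*

In this section the size parameter is the bit length of the system and $\delta$. The letter $\omega$ always denotes a $K$th root of unity.

### 3.1 Construction of the List

Add a copy of every index. This gives classes $\Omega_1,\dots,\Omega_{2T}$ on $[2N]$, while $S_1,\dots,S_J$ still consist of original indices. Put $S_0=[2N]$, and let $\Sigma_0$ be $\sigma(\overline W)$ followed by $N$ zeros. The copies serve to make the full spectrum independent of the unknown solution. Indeed, as in the state splitting of symbolic dynamics [13],
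$$\sigma\begin{pmatrix}Y&Y\\Z&Z\end{pmatrix}\ \text{ consists of }\sigma(Y+Z)\text{ and }N\text{ zeros}. \tag{3.1}$$

Put $\kappa=2J+3$, and let $K$ be the least prime exceeding $(2T+3)\kappa$. Choose distinct $K$th roots of unity $\omega_0,\dots,\omega_J$ in the open second quadrant. For $a\in[2T]$ define
$$\varphi_a(z)=(1-\gamma_a+\gamma_az)\prod_{0\le j\le J:\ \Omega_a\subseteq S_j}\frac{(z-\omega_j)(z-\bar\omega_j)}{|1-\omega_j|^2},\qquad 0\le\gamma_a\le\tfrac13 .$$
These polynomials have nonnegative coefficients and degree at most $\kappa$, and $\varphi_a(1)=1$. A nonzero value $\varphi_a(\omega)$ has inverse $O^*(1)$.

We choose the $\gamma_a$ so that, for $\omega\ne1$ and $a\ne b$,
$$\varphi_a(\omega)=\varphi_b(\omega)=0\quad\text{or}\quad|\varphi_a(\omega)-\varphi_b(\omega)|^{-1}=O^*(1). \tag{3.2}$$
To do so, select them successively from $2TK$ equally spaced points of $[0,1/3]$. A nonzero $\varphi_a(\omega)$ is affine in $\gamma_a$, with inverse slope $O^*(1)$. Hence each pair $(b,\omega)$ with $b<a$ excludes at most one of these points, and some point remains.

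Let $D(z)$ be diagonal with entry $\varphi_a(z)$ on $\Omega_a$. By (3.2), the clusters of $D(\omega)$ are as follows.

- For $\omega\in\{1,\omega_0,\bar\omega_0\}$, the only cluster is $S_0$. We attach the list $\Sigma_0$ to it.
- For $\omega\in\{\omega_j,\bar\omega_j\}$ with $j\ge1$, the clusters are $S_j$ and the classes outside $S_j$. We attach $\Sigma_j$ to $S_j$ and lists of zeros to the others.
- For the remaining $K-\kappa>2\kappa$ roots, called *generic*, the clusters are the classes. We attach lists of zeros.

Set
$$\eta=\theta^{2n},\qquad\zeta=\eta^{2n},\qquad\tau=\zeta\eta^2 .$$
Let $\Gamma(\omega)$ be the union of the lists $d+\eta\Sigma$ over the clusters of $D(\omega)$, where $d$ is the diagonal value and $\Sigma$ is the attached list. For $\omega\ne1$, let $\Lambda(\omega)$ be a list of Gaussian rationals within $\tau$ of $\omega(1+\zeta\Gamma(\omega))$, chosen so that $\Lambda(\bar\omega)=\overline{\Lambda(\omega)}$.

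For $\omega=1$, take a real matrix $X$ with Gaussian rational eigenvalues such that all entries of $X-\overline W$ lie in $[\theta,3\theta]$. To obtain it, round the eigenvalues in a real Schur form of $\overline W+2\theta\mathbf 1\mathbf 1^T$. A $2\times2$ block $F$ with eigenvalues $a\pm b\sqrt{-1}$ is replaced by $a'I+(b'/b)(F-aI)$, where $a',b'$ are sufficiently accurate rational approximations of $a,b$. Let $\Lambda(1)$ consist of the numbers $1+\zeta(1+\eta\mu)$, where $\mu$ runs over $\sigma(X)$ and $N$ zeros.

Finally put $\Lambda=\bigcup_\omega\Lambda(\omega)$. Only $\sigma(X)$ is needed here, not $X$ itself. Distinct roots of a rational polynomial are at least $2^{-\operatorname{poly}}$ apart, and roots can be approximated to polynomially many digits in polynomial time [15]. Hence $\Lambda$ is computable in polynomial time. Assertion (iii) is clear.

### 3.2 Proof of Theorem 1

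*Proof of (i)* Let $W$ be a solution, and put
$$H(z)=D(z)+\eta\begin{pmatrix}W&W\\ \overline W-W&\overline W-W\end{pmatrix}.$$
Its coefficient matrices are nonnegative. By (3.1) and the tests, the block matrix has the attached spectrum on every cluster. Lemma 3 thus gives $\mathrm d(\sigma(H(\omega)),\Gamma(\omega))=O^*(\eta\theta^2)$.

For $\omega\ne1$, alter the diagonal of a complex Schur form of $H(\omega)$. This yields matrices $H'_\omega=H(\omega)+O^*(\eta\theta^2)$, with $H'_{\bar\omega}=\overline{H'_\omega}$, such that
$$\sigma\bigl(\omega(I+\zeta H'_\omega)\bigr)=\Lambda(\omega). \tag{3.3}$$
Obtain $H'_1$ by adding $\eta(X-\overline W)/2$ to each of the four blocks of $H(1)$. By (3.1), equation (3.3) also holds for $\omega=1$.

Let $\sum_{g=0}^{K-1}F_gz^g$ take the value $H'_\omega$ at each $\omega$. By Fourier inversion the matrices $F_g$ are real, and their entries are at least $\eta\theta/(2K)-O^*(\eta\theta^2)>0$. Hence
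$$I\otimes C_K+\zeta\sum_{g=0}^{K-1}F_g\otimes C_K^{\,g+1}$$
is positive. It is similar to $\bigoplus_\omega\omega(I+\zeta H'_\omega)$, so its spectrum is $\Lambda$. □

*Proof of (ii)* We proceed in five steps.

**Step 1. Passing to a matrix polynomial.** Normalize $B$. By Lemma 2 we may write $B=I_{2N}\otimes C_K+\zeta E$ with $E=O^*(1)$. Define a real matrix polynomial $E(z)$ of order $2N$ by
$$E_{uv}(z)=\frac1K\sum_{g=0}^{K-1}\ \sum_{r\bmod K}E_{(u,r),(v,r+g+1)}\,z^g .$$
All its coefficients are nonnegative, except possibly the constant terms on the diagonal. The compression of $E$ to the $\omega$-eigenspace of $I\otimes C_K$ is $\omega E(\omega)$. Apply Lemma 3 in the Fourier basis. Since $\zeta^{1/n}=\eta^2$ and $\sigma(X)\approx\sigma(\overline W)$, we get
$$\eta^{-1}\,\mathrm d\bigl(\sigma(E(\omega)),\Gamma(\omega)\bigr)\approx0\quad\text{for each }\omega. \tag{3.4}$$

**Step 2. The off-diagonal entries.** Put $G=(E(1)-I)/\eta$. Its off-diagonal entries are nonnegative, and $\sigma(G)\approx\Sigma_0$. Thus $\operatorname{tr}G^2\approx\operatorname{tr}\overline W^2=0$, which gives
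$$G_{uu}\approx0\quad\text{and}\quad G_{uv}G_{vu}\approx0\quad\text{for all }u,v. \tag{3.5}$$
In particular $G+I\ge0$. Normalize $G+I$, and apply the same deletions and diagonal similarity to $E(z)$. The off-diagonal support of $E(\omega)$ is contained in that of $G$, so (3.4) and (3.5) remain valid. Now $G=O^*(1)$, and the off-diagonal entries of $E(z)$ are $O^*(\eta)$.

**Step 3. The diagonal entries.** Every attached list has sum zero. By (3.4) and Fourier inversion, $\eta^{-1}\operatorname{tr}(E(z)-D(z))\approx0$. The coefficients of $E_{uu}(z)$ in degrees above $\kappa$ are nonnegative, so each of them is $\eta$ times a negligible number.

By Gershgorin's theorem and (3.4), the diagonals of $E(\omega)$ and $D(\omega)$ are within $O^*(\eta)$ of each other as lists. Fix $u$. Since $K>2T\kappa$, there is an $a$ such that $E_{uu}(\omega)=\varphi_a(\omega)+O^*(\eta)$ for at least $\kappa+1$ roots $\omega$. Interpolation gives $E_{uu}(z)=\varphi_a(z)+O^*(\eta)$. Comparing the two diagonals at one generic root shows that each $a$ occurs for exactly $|\Omega_a|$ indices $u$. After renumbering, therefore,
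$$E(z)=D(z)+\eta\,G(z),\qquad G(z)=O^*(1),\qquad G(1)=G.$$
Lemma 3 and (3.4) now imply, for each $\omega$ and each cluster $S$ of $D(\omega)$, that
$$\sigma(G(\omega)[S])\approx\text{the list attached to }S. \tag{3.6}$$

Let $g_u$ be the truncation of $G_{uu}(z)$ to degree $\kappa$, so that $g_u\approx G_{uu}(z)$. At a generic root, (3.6) gives $\operatorname{tr}(G(\omega)[\Omega_a])^2\approx0$ for every $a$. For $u\ne v$ we have $|G_{uv}(\omega)G_{vu}(\omega)|\le G_{uv}G_{vu}\approx0$. Hence $\sum_ug_u(\omega)^2\approx0$.

There are more than $2\kappa$ generic roots, so the polynomial $\sum_ug_u^2$ is negligible. The $g_u$ are real. Evaluating at $0,1,\dots,\kappa$ and interpolating shows that each $g_u$ is negligible. We set the diagonal of $G(z)$ equal to zero, which preserves (3.6). All coefficients of $G(z)$ are now nonnegative.

**Step 4. Removing the dependence on $\omega$.** This step is a variant of the equality case in Wielandt's comparison theorem [3]. Fix $k\le2N$ and write $\operatorname{tr}(G(z)[S_j])^k=\sum_gb_{j,g}z^g$. Then $0\le b_{j,g}\le b_{0,g}$. By (3.6) at $1$ and $\omega_0$,
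$$\sum_gb_{0,g}\bigl(1-\operatorname{Re}\omega_0^g\bigr)\approx0 .$$
As $K$ is prime, the sum of the $b_{0,g}$ with $K\nmid g$ is negligible. Consequently
$$\operatorname{tr}(G[S_j])^k\approx\operatorname{tr}(G(\omega_j)[S_j])^k\approx\sum_{\mu\in\Sigma_j}\mu^k\qquad(0\le j\le J,\ k\le2N). \tag{3.7}$$

**Step 5. Rounding.** Let $\xi>0$ be a negligible bound for the differences between the first and last terms in (3.7). Delete the entries of $G$ that are at most $\xi^{1/(2N)}$. Every remaining closed walk of length at most $2N$ has weight greater than $\xi$. This gives Definition 2(b), and the case $j=0$, $k=2$ excludes cycles of length two.

The deletion changes $G$ negligibly, so (3.7) and Newton's identities give Definition 2(a). Thus $G[[N]]$ is a $\delta$-solution. Each of its nonzero entries comes from a different nonzero $K\times K$ block of $B$. □

## 4 Test Systems with Quadratically Many Choices

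Fix an integer $M\ge1$, and put $m=4M$ and $\epsilon=2^{-20m^2}$. We assemble test systems from the components below. Each component adds a bounded number of tests and a bounded number of classes, of size $1$ or $m$. It also adds arcs to an *intended matrix* $W$. Arcs have weight $1$ unless stated otherwise.

To *test* a set $S$ means to add the test $(S,\det(I-tW[S]))$. The matrix $W$ will depend on certain colorings, but the test polynomials will not. All listed arcs have weight at most $2$, none lies within a class, and no two classes are joined in both directions. As majorant we take the matrix with entries $2$ on each ordered pair of classes for which arcs are listed, and $0$ elsewhere.

Throughout the section $G$ is a $\delta$-solution, the size parameter is $m$ and the small parameter is $\delta$. We may transpose $G$, renumber it within classes, or apply a positive diagonal similarity. We often use the following consequence of Definition 2(b) and (2.1):

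(∗) If $S$ is tested with polynomial $1$, then $G[S]$ is acyclic. For $h\notin S$, the coefficient of $t^k$ in $1-\det(I-tG[S\cup\{h\}])$ is then the total weight of the cycles of length $k$ in $S\cup\{h\}$.

### 4.1 Rails, Probes and Shifts

**The hub.** Every system has three singleton classes with arcs $h^-\to h\to h^+\to h^-$, and their union is tested. Then $G$ has a directed triangle on these vertices. After transposing $G$ if necessary, the triangle has the intended orientation.

**Rails.** A *port set* is a class $P=\{p_1,\dots,p_m\}$ that carries one or two rails. A *rail* of gain $\gamma$ adds singleton classes $s,e$, classes $P^-,P^+,X^-,X^+$ of size $m$, and the cycle
$$h\to s\to p_1^-\to p_1\to p_1^+\to p_2^-\to\cdots\to p_m\to p_m^+\to e\to h .$$
The vertices $h,p_1,\dots,p_m$ cut this cycle into $m+1$ *segments* of three arcs. The middle arc of each segment has weight $\gamma$. We also add the arcs
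$$s\to h^-,\qquad h^+\to e,\qquad p_i\to x_i^-\to p_i^-,\qquad p_i^+\to x_i^+\to p_i .$$
With $R=\{s,e\}\cup P^-\cup P\cup P^+$, we test the following sets:

- $R\cup\{h\}$, with polynomial $1-\gamma^{m+1}t^{3m+3}$;
- $\{h^-,h,s\}$ and $\{h,h^+,e\}$, with polynomial $1-t^3$;
- for each sign, $P\cup P^\pm\cup X^\pm$ with polynomial $(1-t^3)^m$, and each union of two of these three classes with polynomial $1$.

Every port set has a *first rail* $R$, of gain $1$. Some also have a *second rail* $R'$, of gain $2$. In that case we test $R\cup R'$ and $R\cup R'\cup\{h\}$, with polynomials $1$ and $1-3^{m+1}t^{3m+3}$.

**Lemma 5** *After renumbering and scaling $G$, the following holds for every rail. The digraph $G[R\cup\{h\}]$ is a cycle containing $h\to s$ and $e\to h$. It reaches $p_i$ after $3i$ arcs from $h$, and each segment has weight $\approx\gamma$.*

*Proof* By the first test, $G[R\cup\{h\}]$ has a cycle through all its vertices and no shorter cycle. A further arc would create a shorter cycle, so there is none. The two triangle tests force $h\to s$ and $e\to h$, because $G$ has no cycles of length two.

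By Lemmas 1 and 2, $G[P\cup P^\pm\cup X^\pm]$ contains $m$ disjoint triangles. Each of them meets all three classes, by (∗). So arcs of the rail match $P$ with $P^-$, and also with $P^+$. The vertices of $P$ are therefore the centers of $m$ disjoint triples of consecutive vertices. These triples fill the $3m$ places between $s$ and $e$, so their centers are reached after $3,6,\dots,3m$ arcs.

Number each port set along its first rail. The first rails meet only in $h$. We may thus scale $G$ so that all their arcs have weight $1$, except the arcs $e\to h$, which have weight $\approx1$.

A second rail visits $P$ in the same order, since $G[R\cup R']$ is acyclic. Let $2r_i$ be the ratio of the weights of the $i$th segments of the second and first rails. Then $\prod r_i\approx1$. Choosing either rail in each segment gives $2^{m+1}$ cycles, so (∗) yields
$$\prod_i\frac{1+2r_i}{3r_i^{2/3}}\le1+\text{negligible}.$$
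For $r_i=y^3$ the factor equals $1+(y-1)^2(2y+1)/(3y^2)$. Hence every $r_i\approx1$. □

**Probes.** A *probe* from port sets $P^1,\dots,P^q$ to another port set $V$ uses the first rail $R_V$ of $V$ and rails $R^b$ of a common gain $\gamma$ on the $P^b$. We take $\gamma=1$ unless stated otherwise. The probe tests $S$ and $S\cup\{h\}$, where
$$S=\bigcup_b\bigl(R^b\setminus\{e^b\}\bigr)\cup\bigl(R_V\setminus\{s_V\}\bigr).$$
We use probes only if the intended arcs among these port sets all end in $V$, or all start in $V$. Put
$$\beta_l(A)=\sum_b\ \sum_{i-j=l}\gamma^iA(p_i^b,v_j).$$
The two test polynomials are then $1$ and $1-\sum_l\beta_l(W)t^{3(m+1+l)+1}$.

**Lemma 6** *For each probe and each $l$, we have $\beta_l(G)\le\beta_l(W)+\text{negligible}$.*

*Proof* By Lemma 5, an arc $p_i^b\to v_j$ closes a cycle in $S\cup\{h\}$ of length $3i+1+3(m+1-j)$. Its weight is $\gamma^iG(p_i^b,v_j)$ up to a negligible relative error. Now apply (∗). □

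**Shifts.** Let $|\alpha|<m$. A *shift* by $\alpha$ from $P$ to $P'$ adds a port set $P''$ and the triangles
$$p_i\to p'_{i+\alpha}\to p''_i\to p_i\qquad(i,\ i+\alpha\in[m]).$$
We probe all six ordered pairs of these port sets. We also test their union, with polynomial $(1-t^3)^l$, where $l=m-|\alpha|$.

**Lemma 7** *For a shift, $G(p_i,p'_j)\approx1$ if $j=i+\alpha$, and $G(p_i,p'_j)\approx0$ otherwise.*

*Proof* By Lemma 5 there are no arcs within a port set. By Lemma 6 all entries on $P\cup P'\cup P''$ are $O^*(1)$, and those outside the three intended diagonals are negligible. Once the latter are removed, the only possible cycles are the $l$ intended triangles. The product of their $3l$ entries is $\approx1$, by the coefficient of $t^{3l}$. Their sum is at most $3l$ up to a negligible error. Apply Lemma 4. □

### 4.2 Arrays, Links and Masks

A *cell* is a pair $c=(i,j)\in[m]^2$ whose *level* $i+j-1$ is at most $m$. There are exactly $k$ cells of level $k$. Let $H$ be the symmetric $m\times m$ matrix with entry $\epsilon^{k^2}$ in the cells of level $k$ and $0$ elsewhere.

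**Arrays.** An *array* with a set $Q$ of at most four colors has port sets $P$, $V$ and $U^b$ for $b\in Q$. It has a shift by $0$ from $P$ to each $U^b$. Given a coloring of the cells, a cell $(i,j)$ of color $b$ contributes the two arcs
$$u_i^b\to v_{m+1-j}\to p_i,$$
each of weight $H_{ij}$.

We add one probe from the whole family $(U^b)_{b\in Q}$ to $V$, and one from $V$ to $P$. We also probe from $P$ to $V$, from $V$ to each $U^b$, and from $U^b$ to $U^{b'}$ for $b\ne b'$. Finally we test $P\cup V\cup\bigcup_bU^b$, with polynomial $\det(I-t^3H^2)$. None of these tests depends on the coloring.

For a cell $(i,j)$ put $Y^b_{ij}=G(u_i^b,v_{m+1-j})$. We say that the color $b$ is *present* at this cell if $Y^b_{ij}>0$. The next proposition is the source of the quadratic bounds. Its dominant-term argument is of the kind used in min-plus perturbation theory [1].

**Proposition 2** *For every cell $(i,j)$ of an array,*
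$$\Bigl|H_{ij}^{-1}\sum_bY^b_{ij}-1\Bigr|\le2^{-m-3}.$$
*In particular, some color is present at every cell.*

*Proof* On cells put $Y_{ij}=\sum_bY^b_{ij}$ and $Z_{ji}=G(v_{m+1-j},p_i)$. Let the other entries of $Y$ and $Z$ be zero. By Lemmas 5–7 and the last test,
$$\det(I-t^3YZ)\approx\det(I-t^3H^2). \tag{4.1}$$
By Lemma 6, the entries of level $l$ in $Y$ have sum at most $l\epsilon^{l^2}$ up to a negligible error, and the same holds for $Z$. In particular each of them is at most $2m\epsilon^{l^2}$.

Fix $k\le m$. By the Cauchy–Binet formula, the coefficient of $t^{3k}$ on the left of (4.1) is a signed sum of at most $m^{2k}$ monomials. Each monomial uses $k$ entries of $Y$ in distinct rows and columns, and likewise $k$ entries of $Z$. The levels $l_1,\dots,l_k$ of $k$ such entries satisfy $\sum l_r\ge k(k+1)-k=k^2$. Hence
$$\sum_rl_r^2=\sum_r(l_r-k)^2+2k\sum_rl_r-k^3\ \ge\ k^3+\sum_r(l_r-k)^2 .$$
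This is at least $k^3+1$, unless the entries are precisely the $k$ entries of level $k$.

Thus one monomial is the product of all $2k$ entries of level $k$ in $Y$ and $Z$. The others have total modulus at most
$$(2m^2)^{2k}\epsilon^{2k^3+1}\le2^{-16m^2}\epsilon^{2k^3}.$$
The same estimate applies on the right of (4.1), where the distinguished monomial is $\epsilon^{2k^3}$ and has the same sign.

Divide the $2k$ entries of level $k$ by $\epsilon^{k^2}$, and put $\xi=2^{2-16m^2}$. The quotients have product at least $1-\xi$ and sum at most $2k+\xi$. By Lemma 4 each is within $2^{3-8m^2}\le2^{-m-3}$ of $1$. □

**Links.** Define an involution of $\mathbb Z^2$ by $(i,j)^*=(2M-j,2M-i)$. A *link* from one array to a different, primed array is specified by an *offset* $f\in\mathbb Z^2$ with $|f_1|,|f_2|<M$, and a set of *forbidden* pairs of colors. Two arrays are linked at most once.

The intended colorings are required to *respect* the link. This means that no forbidden pair $(b,b')$ occurs as the colors of a cell $c$ in the first array and the cell $(c+f)^*$ in the second.

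The link adds shifts by $-2M-1-f_2$ from $V$ to every $U'^{\,b'}$, and shifts by $-2M-1-f_1$ from $V'$ to every $U^b$. The intended arcs among $U^b,V,U'^{\,b'},V'$ run cyclically through these four sets. Their cycles of length four are
$$u^b_i\to v_{m+1-j}\to u'^{\,b'}_{i'}\to v'_{m+1-j'}\to u_i^b, \tag{4.2}$$
where $c=(i,j)$ has color $b$ and $(i',j')=(c+f)^*$ has color $b'$.

Longer cycles depend on the colorings, and we cancel this dependence as follows. For a forbidden pair $(b,b')$, let $\Phi_{il}$ be the total weight of the intended walks of length four from $u_i^b$ to $u_l^b$ within the four sets. Then $\Phi_{ii}=0$ and $\Phi_{il}\le m\epsilon^2\le1$. Add three new classes of size $m$, the paths $u_i^b\to a_i\to a_i'\to a_i''$, and arcs $a_i''\to u_l^b$ of weight $1-\Phi_{il}$ for $l\ne i$. Test the union of the seven classes. For all colorings that respect the link, its polynomial is
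$$\det\bigl(I-t^4(\mathbf 1\mathbf 1^T-I)\bigr). \tag{4.3}$$

**Lemma 8** *Let $(b,b')$ be forbidden, and let $c$ and $(c+f)^*$ be cells. If $b$ is present at $c$ in the first array, then $b'$ is not present at $(c+f)^*$ in the second.*

*Proof* Otherwise $G$ contains the cycle (4.2), by Lemma 7. The fourth power sum belonging to (4.3) is zero, which contradicts Definition 2(b). □

**Masks.** The last component stores an arbitrary set $\mathcal E\subseteq[M]^2$ in $O(m)$ coefficients. A *mask* for $\mathcal E$ is an array with colors $\{0,1,2,3\}$ whose intended coloring is nonzero exactly on $\mathcal E$.

It is linked with offset $0$ to a new *twin* array with the same colors, and all pairs of unequal colors are forbidden. This link is respected by giving $c^*$ in the twin the color of $c$, whenever both are cells. The port sets $U^b$ of the mask receive second rails. We add two probes of gain $2$, one from $U^0$ to $V$ and one from $(U^1,U^2,U^3)$ to $V$. Their polynomials depend only on $\mathcal E$.

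**Proposition 3** *In a mask for $\mathcal E$, a nonzero color is present at every cell of $\mathcal E$.*

*Proof* The cells of $\mathcal E$ have level at most $2M-1$. Fix a level $k\le2M-1$. If $c$ has level $k$, then $c^*\in[2M-1]^2$ is a cell. Some color is present there in the twin, by Proposition 2. By Lemma 8 and Proposition 2, exactly one color is present at $c$ in the mask.

Let $F'$ be the set of rows $i\in[k]$ whose cell of level $k$ has a nonzero color present. Let $F$ be the set of rows whose cell of level $k$ lies in $\mathcal E$. Apply Lemma 6 to the probe from $(U^1,U^2,U^3)$, divide by $\epsilon^{k^2}$, and use Proposition 2. We obtain
$$(1-2^{-m-3})\sum_{i\in F'}2^i\le\sum_{i\in F}2^i+\text{negligible}.$$
Both sums are integers below $2^{m+1}$, so $\sum_{F'}2^i\le\sum_F2^i$. The probe from $U^0$ gives the same inequality for the complements in $[k]$. Hence the sums are equal, and $F'=F$. □

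## 5 The NIEP

We first prove the reduction, which needs no complexity hypothesis. The use of a routing network to give constraints a uniform shape is familiar from probabilistically checkable proofs [16].

**Theorem 2** *Given a graph with $\nu\ge2$ vertices and maximum degree at most four, one can compute in polynomial time a rational $\tau>0$ and a self-conjugate list $\Lambda$ of $n$ Gaussian rationals, where*
$$\sqrt\nu\le n=O(\sqrt\nu\,\log^3\nu),$$
*such that the following statements hold.*

(i) *If the graph is 3-colorable, then $\Lambda$ is the spectrum of a positive matrix.*

(ii) *Otherwise, no nonnegative matrix has spectrum within $\tau$ of $\Lambda$.*

*Proof* Let $M=2^\ell$ be the least power of two with $M^2\ge\nu$. After adding isolated vertices, identify the vertex set with $[M]^2$, and hence with $\{0,1\}^{2\ell}$ through binary digits. Split the edges greedily into at most seven matchings. Let $x_0:[M]^2\to\{1,2,3\}$ be the unknown coloring.

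For each matching, let $\pi$ be the involution that exchanges the ends of its edges. Factor $\pi=\pi_r\cdots\pi_1$ by Proposition 1(ii), with $r=4\ell-1$. Introduce new unknown maps $x_1,\dots,x_r:[M]^2\to\{1,2,3\}$ for this matching, and impose
$$x_{l-1}(c)=x_l(\pi_l(c))\ \text{ for all }c\text{ and }l,\qquad x_0(c)\ne x_r(c)\ \text{ whenever }\pi(c)\ne c .$$
The equalities give $x_r=x_0\circ\pi$. So the resulting system is satisfiable exactly when the graph is 3-colorable.

For fixed $l$, the difference $\pi_l(c)-c$ takes at most three values. The system therefore consists of $O(\log M)$ unknown maps and $O(\log M)$ constraints of the form
$$x(c)\sim x'(c+f)\quad\text{for all }c\in\mathcal E. \tag{5.1}$$
Here $x,x'$ are different unknowns, $\sim$ is either $=$ or $\ne$, and both $\mathcal E$ and $\mathcal E+f$ lie in $[M]^2$.

Represent each unknown $x$ by an array with colors $\{1,2,3\}$. For each constraint (5.1), add a mask for $\mathcal E$ and two links:

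- a link from the mask to the array of $x$, with offset $0$, forbidding $(b,b')$ if $b\ne0$ and $b\ne b'$;
- a link from the mask to the array of $x'$, with offset $f$, forbidding $(b,b')$ if $b\ne0$ and $b\sim b'$ fails.

Suppose that the constraints have a solution. In the array of $x$, give $c^*$ the color $x(c)$ for $c\in[M]^2$, and color the other cells arbitrarily. In the mask of (5.1), give $c\in\mathcal E$ the color $x(c)$ and all other cells the color $0$. Color its twin accordingly. All links are respected, so the intended matrix solves the test system.

Conversely, let $G$ be a $\delta$-solution, where $\delta=2^{-\operatorname{poly}(m)}$ is as in Section 4. For each unknown $x$ and each $c\in[M]^2$, let $x(c)$ be a color present at $c^*$ in its array. Such a color exists by Proposition 2. Consider a constraint (5.1) and $c\in\mathcal E$. By Proposition 3, a color $b\ne0$ is present at $c$ in the mask. Lemma 8 gives $x(c)=b$ and $b\sim x'(c+f)$. Thus all constraints hold.

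The test system is computable in polynomial time. It has $T,J=O(\log M)$ and $M\le N=O(M\log M)$. Theorem 1 now gives the required list, with $n=O(TJN)=O(M\log^3M)$. □

Below, lists consist of Gaussian rationals written in binary, and $L$ denotes the bit length of the input.

**Theorem 3** *Realizability of a list of length $n$ can be decided in time $2^{O(n^2\log n)}L^{O(1)}$. Under ETH there is $c>0$ such that neither of the following tasks can be performed in time $2^{cn^2/\log^6n}L^{O(1)}$:*

(i) *deciding whether a list of length $n$ is realizable;*

(ii) *given the spectrum $\Lambda$ of a positive $n\times n$ matrix and a rational $\tau>0$, computing a rational matrix $A\ge0$ with $\mathrm d(\sigma(A),\Lambda)\le\tau$.*

*Proof* A self-conjugate list is realizable if and only if $\det(xI-W\odot W)=\prod_{\lambda\in\Lambda}(x-\lambda)$ for some real $W$. These are $n$ equations of degree at most $2n$ in $n^2$ unknowns. Proposition 1(iii) gives the upper bound.

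The instances of Theorem 2 satisfy $n^2/\log^6n=O(\nu)$ and $L=\nu^{O(1)}$. For small $c$, an algorithm for (i) would therefore contradict Proposition 1(i).

Given an algorithm for (ii), run it on $(\Lambda,\tau/2)$ from Theorem 2 and stop it at its time bound. If it returns a nonnegative matrix of order $n$, compute the distance from its spectrum to $\Lambda$ with error less than $\tau/4$, using root approximation and bipartite matching. Accept if the result is at most $3\tau/4$, and reject in all other cases. By Theorem 2 this decides 3-colorability. The check takes time polynomial in $L$ and the output length, so for small $c$ we reach the same contradiction. □

The following corollary answers the question on dimension. The unknowns of a reformulation need not be matrix entries or Schur factors, and the reformulation may branch into many cases.

**Corollary 1** *Assume ETH. No algorithm with running time $2^{o(n^2/\log^6n)}L^{O(1)}$ converts every list of length $n$ into a finite family of systems of integer polynomial equations and inequalities with both of the following properties:*

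(a) *each system has $o(n^2/\log^7n)$ real unknowns and $L^{O(1)}$ constraints of degree $L^{O(1)}$;*

(b) *the list is realizable if and only if one of the systems is solvable.*

*Proof* On the instances of Theorem 2 we have $L=n^{O(1)}$. By Proposition 1(iii), all the systems could be decided in total time $2^{o(n^2/\log^6n)}=2^{o(\nu)}$. This contradicts Proposition 1(i). □

For reductions of dimension that work by setting entries to zero, no hypothesis is needed and no logarithm is lost. We identify self-conjugate lists with real monic polynomials.

**Theorem 4** *There is $c>0$ such that, for every sufficiently large $n$, some nonempty open set $\mathcal U$ of self-conjugate lists of length $n$ has the following properties. Each list in $\mathcal U$ is the spectrum of a positive matrix, and each of its nonnegative realizations has at least $cn^2$ nonzero entries.*

*Proof* Take the test system consisting of the hub and one array with a single color. It has a solution. Its numbers $T,J$ are absolute constants, and hence so is $K$. Its four port sets give $N=4(5m+2)+3=80M+11$. By Proposition 2, every $\delta$-solution has at least $m(m+1)/2\ge8M^2$ nonzero entries. Theorem 1 gives a realizable list $\Lambda_M$ of length $2KN$, all of whose nonnegative realizations have at least $8M^2$ nonzero entries.

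Write a given large $n$ as $2K(80M+11)+l$ with $K<l\le161K$. Append the roots of $x^l-2^l$ to $\Lambda_M$. The new list is realized by a direct sum with $2C_l$.

In any nonnegative realization of the new list, the spectral radius $2$ is a simple eigenvalue. So exactly one irreducible block has spectral radius $2$, and it contains all $l$ appended eigenvalues. By the Perron–Frobenius theorem [3], the spectrum of this block is invariant under rotation by $2\pi/l$. By Theorem 1(iii), with $\delta$ small, $\Lambda_M$ contains no orbit of this rotation, because $l>K$. The remaining blocks therefore realize $\Lambda_M$. Hence the realization has at least $8M^2\ge cn^2$ nonzero entries, for an absolute constant $c>0$.

By Lemma 1 and compactness, the spectra of nonnegative $n\times n$ matrices with fewer than $cn^2$ nonzero entries form a closed set. Our list lies in its open complement. Perturbing a realization, we find a positive matrix with distinct eigenvalues whose spectrum also lies in this complement. All nearby self-conjugate lists are spectra of positive matrices with the same eigenvectors. A small neighborhood of this spectrum is the required set $\mathcal U$. □

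## 6 Conclusions

Under ETH, the worst-case time needed to decide the NIEP on inputs of polynomial length has exponent $n^2$ up to logarithmic factors. Under the same hypothesis, exact polynomial reformulations as in Corollary 1 can improve on $n^2$ unknowns by at most a polylogarithmic factor. Unconditionally, the number of nonzero entries needed in the worst case is $\Theta(n^2)$.

These statements concern specially constructed complex lists given to high precision. They do not conflict with the good performance on random data reported in [10, 19]. We do not know whether the logarithmic gap in Theorem 3 can be closed, or whether the bounds hold for real lists.
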